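\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Exc}{Exc}
\DeclareMathOperator{\Fail}{Fail}
\newcommand{\KA}{\mathit{KA}}
\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\DD}{\mathcal{D}}

\title{Tight efficiency bounds\\ for universal probability-free prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The universal prediction systems of Vovk and Pavlovic
  enumerate prohibited labels and make few errors on every data sequence.
  We determine how often they fail to prohibit the false label.
  For labels computed by a program of complexity $k$ and error rate $\epsilon$,
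  universality bounds the number of such steps by $O(2^k/\epsilon)$.
  We improve this to $O(k/\epsilon)$, for arbitrary data of complexity $k$,
  and prove a matching lower bound for all enumerable methods of prediction.
  When the number of errors is bounded instead of their rate,
  an extra factor is needed, and we characterize it by a series test.
  We also show that the best partial recursive predictors
  fail on the order of $\sqrt{nk}$ out of $n$ steps in the worst case,
  when the complexity $k$ grows as a power of $n$.
\end{abstract}

\section{Introduction}

This paper is about the efficiency of on-line binary classification without statistical assumptions.
We use the setting of Vovk and Pavlovic \cite{VP}.
An \emph{observation} is an element $(x,y)$ of $\ZZ:=\mathbf{X}\times\{0,1\}$,
where $\mathbf{X}$ is a non-empty finite set;
$x$ is its \emph{object} and $y$ its \emph{label}.
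Finite and infinite sequences of observations are \emph{data sequences}.
At each step we are in a \emph{situation} $(\sigma,x)\in\ZZ^*\times\mathbf{X}$
and would like to know the label of $x$.

We write $\Box$ for the empty sequence, $|\sigma|$ for the length of $\sigma$,
and $\sigma^i$ for its prefix of length $i$.
The relations ``is a prefix of'' and ``is a proper prefix of'' are $\sqsubseteq$ and $\sqsubset$.
For $\tau\ne\Box$, the sequence $\overline\tau$ is obtained from $\tau$ by flipping its last label.
Logarithms are binary, $\NN:=\{1,2,\ldots\}$, $\NN_0:=\NN\cup\{0\}$,
$K$ is prefix complexity (see, e.g., \cite{SUV}),
and ``r.e.''\ means ``recursively enumerable''.

Any set $S\subseteq\ZZ^*$ of \emph{prohibited} sequences can be used for prediction:
its \emph{prediction set} in situation $(\sigma,x)$ is $\{y\mid(\sigma,x,y)\notin S\}$.
On a data sequence $\sigma$, step $i\ge1$ is
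\begin{itemize}
\item
  an \emph{error} if $\sigma^i\in S$,
  i.e., the prediction set misses the true label;
\item
  an \emph{excess step} if $\overline{\sigma^i}\notin S$,
  i.e., the prediction set contains the false label.
\end{itemize}
Let $\Err(S,\sigma)$ and $\Exc(S,\sigma)$ be the numbers of errors and excess steps.
At all other steps the prediction set consists of the true label alone.
In conformal prediction, $\Err$ measures validity
and $\Exc$ is the measure of efficiency known as observed excess \cite{VFNG}.

\subsection*{Results and outline}

Two universal families of r.e.\ sets are constructed in \cite{VP}.
The set $\UU_{\le N}$ makes at most $N$ errors on any data sequence,
and the set $\DD_m$ makes errors with frequency at most $2^{-m}$.
Suppose the labels are computed by a program of complexity $k$.
Then universality implies that $\UU_{\le N}$ has no excess steps for some $N=O(2^k)$,
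and that $\DD_m$ has $O(2^m2^k)$ of them.
The exponential dependence on complexity in the universality theorem for $\UU$
is unavoidable \cite[Theorem~4]{VP}.
We show that the efficiency of both families nevertheless depends on complexity linearly,
and we find the limits of this improvement.

After recalling the definitions in Section~\ref{sec:definitions},
we give our main construction in Section~\ref{sec:budget}.
Section~\ref{sec:upper} deduces that
\[
  \Exc(\DD_m,\sigma)=O\bigl(2^m(\KA(\sigma)+1)\bigr)
\]
for all $m$ and $\sigma$,
where $\KA(\sigma)\le K(\sigma)+O(1)$ is the on-line \emph{a priori} complexity of the labels given the objects.
Section~\ref{sec:lower} shows that this is optimal to within a constant factor
for all r.e.\ sets with the same frequency of errors.
The lower bound holds even on data whose complexity is negligible compared with the allowed number of errors;
on such data the factor $2^m$ is due entirely to enumerability.

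Section~\ref{sec:price} treats $\UU_{\le N}$.
For it to prohibit the false label at 99\% of the first $n$ steps on all data of complexity $k$,
a level $N$ of order $k\log^2n$ is sufficient,
and for $\log n\ll k\ll n$ a level of order $k$ is necessary.
A series test describes which extra factors are possible.
Section~\ref{sec:partial} gives matching upper and lower bounds for partial recursive predictors;
their statement does not involve the notions of \cite{VP}.
Section~\ref{sec:strong} shows that no comparable upper bound holds
for the strong prediction systems of \cite{VP}.

\section{Prediction systems and on-line complexity}
\label{sec:definitions}

We start from the notions and results of \cite{VP} that we need.
(The associated notion of stopping time complexity is developed further in \cite{APS}.)

A \emph{law of nature} is a prefix-free r.e.\ subset of $\ZZ^*$,
and a \emph{prediction system} is a uniformly r.e.\ sequence $\mathcal{L}=(L_1,L_2,\ldots)$ of laws of nature.
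Put $\mathcal{L}_{\le N}:=\bigcup_{j\le N}L_j$;
then $\Err(\mathcal{L}_{\le N},\sigma)\le N$ for all $\sigma$.
We fix a \emph{universal prediction system} $\UU$:
for each $\mathcal{L}$ there is $c$ such that
$\mathcal{L}_{\le N}\subseteq\UU_{\le cN}$ for all $N$ \cite[Theorem~1]{VP}.

A \emph{randomness-type prediction system} is a uniformly r.e.\ sequence
$\Lambda_0\supseteq\Lambda_1\supseteq\cdots$ of subsets of $\ZZ^*$
satisfying $\Err(\Lambda_m,\sigma)\le2^{-m}|\sigma|$ for all $m$ and $\sigma$.
We fix a universal one, $\DD$:
for each $\Lambda$ there is $a\in\NN$ such that
\begin{equation}\label{eq:D}
  \Lambda_{m+a}\subseteq\DD_m
  \quad\text{for all }m\in\NN_0
\end{equation}
\cite[Theorem~13]{VP}.
By Theorem~14 of \cite{VP} and the remark following its proof,
there is $c$ such that, for all $m\in\NN$ and $\tau\ne\Box$,
\begin{equation}\label{eq:DU}
  \tau\in\DD_m
  \Longrightarrow
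  \tau\in\UU_{\le c|\tau|2^{K(m)-m}}.
\end{equation}

An \emph{on-line semimeasure} is a function $\nu:\ZZ^*\to[0,1]$ satisfying
\[
  \nu(\sigma)\ge\nu(\sigma,x,0)+\nu(\sigma,x,1)
\]
in every situation $(\sigma,x)$.
Among the lower semicomputable on-line semimeasures
there is one that is largest to within a constant factor \cite{CSVV}.
We denote it by $\mu$ and set $\KA:=-\log\mu$.
When $|\mathbf{X}|=1$, this is the usual \emph{a priori} complexity of binary strings.
Since $\sigma\mapsto\sum_{\tau\sqsupseteq\sigma}2^{-K(\tau)}$ is a lower semicomputable on-line semimeasure,
\[
  \KA(\sigma)\le K(\sigma)+O(1).
\]
We will prove upper bounds in terms of $\KA$ and lower bounds in terms of $K$,
so that each bound holds for both complexities.

If a program $p$ computes each label in $\sigma$ from the preceding situation,
then $\KA(\sigma)\le K(p)+O(1)$, whatever the objects are.
In this case the exponential bounds mentioned in the introduction are obtained as follows.
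The sequences on which $p$ outputs the wrong label at the last step
and the right label at all earlier steps form a law of nature $L$.
Corollary~1 of \cite{VP} gives $L\subseteq\UU_{\le c2^{K(p)}}$,
and Theorem~16 of \cite{VP}, applied to $\Lambda_m:=\{\tau\in L\mid|\tau|\ge2^m\}$,
gives $\Exc(\DD_m,\sigma)\le c2^{m+K(p)}$.

\section{Prediction on a budget}
\label{sec:budget}

A \emph{budget} is a computable non-decreasing function $b:\NN\to\NN_0$;
we interpret $b(n)$ as the number of errors allowed in the first $n$ steps.
Its \emph{epochs} are the maximal intervals of $\NN$ on which it is constant.
The following theorem says that one new error per epoch
is enough to confine all excess steps to a few epochs,
however long the data sequence is.

\begin{theorem}\label{thm:budget}
  From a program for a budget $b$ one can effectively construct an r.e.\ set $S$
  such that, for every non-empty $\sigma\in\ZZ^*$,
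  \begin{itemize}
  \item
    $\Err(S,\sigma)\le b(|\sigma|)$;
  \item
    at most $15\KA(\sigma)+9$ epochs contain an excess step of $S$ on $\sigma$.
  \end{itemize}
\end{theorem}

If $\mu$ were computable, we could prohibit the label with the smaller value of $\mu$,
as in Solomonoff's method \cite{Solomonoff} and the halving algorithm \cite{Littlestone}.
But the approximations to $\mu$ may favour first one label and then the other,
and a prohibition cannot be withdrawn.
We will therefore prohibit a label only when the weight of the other label exceeds a threshold,
which is exponentially small in the unspent part of the budget.

The main difficulty is that sequences are not prohibited in the order of their lengths.
A late prohibition of $\tau$ adds an error to all extensions of $\tau$,
and so doubles the thresholds that justified the earlier prohibitions among them.
We compensate by doubling the weights of all these extensions.
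Inequality~\eqref{eq:I1} below allows us to do this without increasing the weight of any proper prefix of $\tau$.

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
  Fix a computable sequence $0=\mu_0\le\mu_1\le\cdots$
  of rational-valued on-line semimeasures with explicitly given finite supports
  that converges to $\mu$ pointwise.
  (Take non-decreasing finitely supported rational approximations to $\mu$ from below,
  and replace each of them by the smallest on-line semimeasure above it.
  The latter is computed by backward induction and does not exceed $\mu$.)

  \emph{The construction.}
  We maintain a counter $t$, a finite set $S$ of non-empty data sequences,
  and a finitely supported \emph{weight} function $w:\ZZ^*\to\mathbb{Q}$.
  Initially $t=0$, $S=\emptyset$, and $w=0$.
  The current \emph{reserve} of $\tau\ne\Box$ is the integer
  \[
    r(\tau):=b(|\tau|)-\left|\{\rho\in S\mid\rho\sqsubset\tau\}\right|;
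  \]
  notice that $r(\overline\tau)=r(\tau)$.
  There are two kinds of moves.
  \begin{itemize}
  \item
    \emph{Update.}
    Add $\mu_{t+1}-\mu_t$ to $w$, and increase $t$ by $1$.
  \item
    \emph{Prohibition of $\tau$.}
    This move is available for a non-empty $\tau\notin S$ if
    \begin{equation}\label{eq:rule}
      w(\overline\tau)>\max\left(2w(\tau),\,2^{-r(\tau)}\right).
    \end{equation}
    Add $\tau$ to $S$, and double $w(\rho)$ for all $\rho\sqsupseteq\tau$.
  \end{itemize}
  After each update we make prohibitions, one at a time and in some effective order,
  until none is available; then we make the next update.
  Prohibitions do not change the finite support of $w$,
  so there are finitely many of them between two updates.
  This process enumerates the required set.

  \emph{Invariants.}
  Weights never decrease, and we always have $w\ge\mu_t$ and $w(\Box)=\mu_t(\Box)\le1$.
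  We claim that two further properties hold after every move.
  First, for every situation $(\sigma,x)$,
  with $\tau_y:=(\sigma,x,y)$ and $h:=\left|S\cap\{\tau_0,\tau_1\}\right|$,
  \begin{equation}\label{eq:I1}
    w(\sigma)-\Bigl(\max_yw(\tau_y)+2^{-h}\min_yw(\tau_y)\Bigr)
    \ge
    \mu_t(\sigma)-\mu_t(\tau_0)-\mu_t(\tau_1).
  \end{equation}
  Second,
  \begin{equation}\label{eq:I2}
    \rho\in S
    \Longrightarrow
    w(\overline\rho)>2^{-r(\rho)}.
  \end{equation}
  Both hold initially.

  Consider an update.
  The expression in the large parentheses in \eqref{eq:I1} equals
  \begin{equation}\label{eq:norm}
    \max\left(w(\tau_0)+2^{-h}w(\tau_1),\;w(\tau_1)+2^{-h}w(\tau_0)\right),
  \end{equation}
  so it grows by at most the sum of the increments of $\mu_t(\tau_0)$ and $\mu_t(\tau_1)$.
  Since $w(\sigma)$ and $\mu_t(\sigma)$ grow by the same amount, \eqref{eq:I1} is preserved.
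  So is \eqref{eq:I2}, because the reserves do not change.

  Now consider the prohibition of $\tau$.
  For \eqref{eq:I1} there are three cases.
  \begin{itemize}
  \item
    If $\tau\sqsubseteq\sigma$, the left-hand side doubles.
    This preserves the inequality, as the right-hand side is non-negative.
  \item
    If $\tau\in\{\tau_0,\tau_1\}$, then $w(\sigma)$ and $w(\overline\tau)$ do not change.
    By \eqref{eq:rule}, $w(\tau)<w(\overline\tau)$ both before and after the move.
    So the minimum doubles while $h$ grows by $1$, and the left-hand side stays the same.
  \item
    Otherwise, no term in \eqref{eq:I1} changes.
  \end{itemize}
  For $\rho=\tau$, \eqref{eq:I2} follows from \eqref{eq:rule}.
  If $\tau\sqsubset\rho$, then also $\tau\sqsubset\overline\rho$,
  and both sides of the inequality in \eqref{eq:I2} double.
  For the remaining $\rho\in S$ the reserve does not change.
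  This proves the claim.

  By \eqref{eq:I1}, $w(\tau_y)\le w(\sigma)$, and so $w\le1$ at all times.
  Hence all weights converge,
  while each reserve and each $h$ is eventually constant.
  From now on $S$, $w$, and $r$ denote the limits.
  Then $\mu\le w\le1$, \eqref{eq:I1} holds with $\mu$ in place of $\mu_t$,
  and \eqref{eq:I2} holds.
  For a non-empty $\tau\notin S$, condition \eqref{eq:rule} fails just before every update,
  and so it fails in the limit.

  \emph{Errors.}
  By \eqref{eq:I2} and $w\le1$, each $\rho\in S$ has $r(\rho)\ge1$,
  i.e., $\Err(S,\rho)\le b(|\rho|)$.
  Applying this to the longest prefix of $\sigma$ in $S$, if there is one,
  gives $\Err(S,\sigma)\le b(|\sigma|)$.
  In particular, all reserves are non-negative.

  \emph{Excess steps.}
  Fix $\sigma$ and put $k:=\KA(\sigma)$,
  $w_i:=w(\sigma^i)$, $\overline w_i:=w(\overline{\sigma^i})$, and $r_i:=r(\sigma^i)$.
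  From \eqref{eq:I1}, \eqref{eq:norm}, and $h\le2$ we obtain
  \begin{equation}\label{eq:drop}
    w_{i-1}\ge w_i+\overline w_i/4,
    \qquad
    1\ge w_0\ge w_1\ge\cdots\ge w_{|\sigma|}\ge2^{-k}.
  \end{equation}
  If $i$ is an excess step, \eqref{eq:rule} fails for $\tau=\overline{\sigma^i}$,
  and so $w_i\le2\overline w_i$ or $w_i\le2^{-r_i}$.
  In the first case $w_{i-1}\ge\frac98w_i$;
  as $(9/8)^6>2$, this happens at most $6k$ times.
  In the second case call $i$ \emph{light}.
  A light step has $r_i\in\{0,\ldots,\lfloor k\rfloor\}$.
  It suffices to show that, for each $d$,
  the light steps with $r_i=d$ meet at most $9$ epochs,
  since $6k+9(k+1)=15k+9$.

  Suppose that $i_1<\cdots<i_{10}$ are such steps in different epochs.
  For any steps $i<i'$,
  \begin{equation}\label{eq:reserve}
    r_{i'}-r_i=b(i')-b(i)-\left|\{j\in[i,i')\mid\sigma^j\in S\}\right|.
  \end{equation}
  Therefore, each interval $[i_a,i_{a+1})$ contains an error.
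  Let $j$ be its last error.
  Applying \eqref{eq:reserve} to $j$ and $i_{a+1}$ gives $r_j\le d+1$.
  So $\overline w_j>2^{-d-1}$ by \eqref{eq:I2},
  and $w_{j-1}-w_j>2^{-d-3}$ by \eqref{eq:drop}.
  The values $a=2,\ldots,9$ give eight different such $j$, all greater than $i_1$.
  Hence $w_{i_1}>8\cdot2^{-d-3}=2^{-d}$, which is impossible as $i_1$ is light.
\end{proof}

\section{Efficiency of universal randomness-type prediction}
\label{sec:upper}

For linear budgets, Theorem~\ref{thm:budget} yields our main upper bound.

\begin{theorem}\label{thm:upper}
  There is a constant $c$ such that, for all $m\in\NN_0$ and $\sigma\in\ZZ^*$,
  \[
    \Exc(\DD_m,\sigma)\le c2^m(\KA(\sigma)+1).
  \]
\end{theorem}

\begin{proof}
  Let $S_j$ be the set given by Theorem~\ref{thm:budget} for $b(n):=\lfloor2^{-j}n\rfloor$.
  Each epoch has at most $2^j$ steps, so $\Exc(S_j,\sigma)\le2^j(15\KA(\sigma)+9)$.
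  The sets $\Lambda_m:=\bigcup_{j>m}S_j$ form a randomness-type prediction system.
  By \eqref{eq:D}, $\DD_m\supseteq S_{m+a+1}$ for a constant $a$,
  and enlarging a set cannot create excess steps.
\end{proof}

As a consequence, we can describe the data sequences on which $\DD$ is asymptotically efficient at all levels.

\begin{corollary}
  An infinite data sequence $\omega$ satisfies $\Exc(\DD_m,\omega^n)=o(n)$ for every $m$
  if and only if $\KA(\omega^n)=o(n)$.
\end{corollary}

\begin{proof}
  The ``if'' part follows from Theorem~\ref{thm:upper}.
  For the converse, fix $m\ge2$ and put $\epsilon:=2^{-m}$.
  In a situation $s$, wait until one of $(s,0)$ and $(s,1)$ appears in $\DD_m$,
  and let $P(s)$ be the other label.
  The partial recursive function $P$ gives the true label
  at each step that is neither an error nor an excess step.
  Let $\nu(\sigma)$ be the product over the steps of $\sigma$
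  of the factor $1-\epsilon$ if $P$ gives the true label and the factor $\epsilon$ otherwise.
  This is a lower semicomputable on-line semimeasure, and so
  \[
    \KA(\omega^n)
    \le
    -n\log(1-\epsilon)+m\bigl(\epsilon n+\Exc(\DD_m,\omega^n)\bigr)+O(1).
  \]
  Divide by $n$, let $n\to\infty$, and then let $m\to\infty$.
\end{proof}

\begin{remark}
  Theorem~\ref{thm:upper} is a counterpart of Solomonoff's bound \cite{Solomonoff}.
  That bound and its refinements for selected bits and classification \cite{LHG,BK}
  concern ratios of values of a universal semimeasure,
  and comparing such ratios does not give an enumeration of prohibitions.
  Trade-offs between errors and abstentions are studied by Sayedi, Zadimoghaddam, and Blum \cite{SZB}
  for finite classes of hypotheses known to the learner.
  In our problem the hypotheses are only enumerated,
  and we never know whether all the simple ones have appeared.
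\end{remark}

\section{Lower bounds}
\label{sec:lower}

The next theorem shows that the product $2^m\KA(\sigma)$ in Theorem~\ref{thm:upper} is optimal,
to within a constant factor, whenever complexity grows as a power of the length.

\begin{theorem}\label{thm:lower}
  For each $\alpha\in(0,1]$ there is $c>0$ with the following property.
  Let $\delta\in(0,1]$, let $m\ge3$ be an integer,
  and let $S$ be an r.e.\ set, such as $\DD_m$,
  satisfying $\Err(S,\sigma)\le2^{-m}|\sigma|$ for all $\sigma$.
  Then there is an infinite data sequence $\omega$ such that, from some $n$ on,
  \[
    K(\omega^n)\le\delta n^{\alpha}
    \qquad\text{and}\qquad
    \Exc(S,\omega^n)\ge c\min\left(n,\,2^m\delta n^{\alpha}\right).
  \]
\end{theorem}

All our examples use one fixed object,
and we identify data sequences containing only this object with binary strings.
We need two lemmas, which will also be used in later sections.
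The first says that either errors can be forced by an algorithm,
or many excess steps can be forced with a little advice.
Its second half, which spends one bit of advice on each block of steps,
is similar in spirit to Muchnik's construction for on-line randomness (see \cite{CSVV}).

\begin{lemma}\label{lem:stage}
  There are two algorithms (which need not always halt) with the following property.
  For any r.e.\ set $S$, binary string $u$, and $g,k,q\in\NN$,
  there is a binary string $v$ of length $2gkq$ for which one of the following holds.
  \begin{itemize}
  \item[\textup{(E)}]
    At least $kq$ of the last $|v|$ steps of $uv$ are errors of $S$,
    and the first algorithm computes $v$ from $u,g,k,q$ and an index of $S$.
  \item[\textup{(X)}]
    At least $gk$ of the last $|v|$ steps of $uv$ are excess steps of $S$,
    and the second algorithm computes $v$ from the same data
    and $2k+\lceil\log q\rceil$ bits of advice.
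  \end{itemize}
\end{lemma}

\begin{proof}
  We extend $u$ by $q$ \emph{segments} of length $2gk$.
  Enumerating $S$, search for a segment that adds at least $k$ errors to the current string,
  append the first one found, and repeat.
  If the search succeeds $q$ times, we have (E).

  Otherwise, it succeeds exactly $j<q$ times,
  after which \emph{every} possible segment adds fewer than $k$ errors.
  Build the next segment from $2k$ \emph{blocks} of length $g$, as follows.
  Let $u'$ be the string constructed so far.
  If $S$ contains some of the strings $u'0^{i-1}1$, $i=1,\ldots,g$,
  take the one enumerated first and append the block $0^{i-1}10^{g-i}$.
  If it contains none of them, append $0^g$.
  A block of the first type contains an error,
  so more than $k$ blocks are of the second type.
  All $g$ steps in a block of the second type are excess steps.
  Fill the remaining segments with zeros.
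  The resulting $v$ can be computed if we are told $j$ and the types of the $2k$ blocks,
  which gives (X).
\end{proof}

\begin{lemma}\label{lem:infinite}
  Let $\alpha,\delta\in(0,1]$ and $\gamma:=(1-2^{-\alpha})/8$.
  For each sufficiently large $t\in\NN$,
  let $S_t$ be an r.e.\ set having an index at most $t$, and let $g_t\in\{1,2,4,\ldots\}$.
  There is an infinite data sequence $\omega$ such that
  $K(\omega^n)\le\delta n^{\alpha}$ from some $n$ on
  and, from some $t$ on, the steps $2^t+1,\ldots,2^{t+1}$ of $\omega$ include
  \begin{itemize}
  \item
    either at least $2^{t-1}/g_t$ errors of $S_t$
  \item
    or at least $\min(2^{t-1},\gamma\delta2^{\alpha t}g_t)$ excess steps of $S_t$.
  \end{itemize}
\end{lemma}

\begin{proof}
  Begin $\omega$ with $2^{t_0}$ zeros for a large $t_0$.
  For $t\ge t_0$, let $k_t$ be the power of $2$ in $[\gamma\delta2^{\alpha t},2\gamma\delta2^{\alpha t})$;
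  then $1\le k_t\le2^{t-1}$.
  Extend $\omega^{2^t}$ to $\omega^{2^{t+1}}$ by Lemma~\ref{lem:stage} with
  \[
    S:=S_t,\quad k:=k_t,\quad g:=\min(g_t,2^{t-1}/k_t),\quad q:=2^{t-1}/(gk_t).
  \]
  Cases (E) and (X) give the two required alternatives.

  In either case the parameters, the name of the case, and the advice
  have a self-delimiting description of length $2k_t+O(t)$.
  So, for $2^t<n\le2^{t+1}$,
  \[
    K(\omega^n)
    \le
    \sum_{j=t_0}^{t}2k_j+O(t^2)
    \le
    \frac{4\gamma\delta n^{\alpha}}{1-2^{-\alpha}}+O(\log^2n)
    =
    \frac{\delta n^{\alpha}}{2}+O(\log^2n).
    \qedhere
  \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
  Apply Lemma~\ref{lem:infinite} with $S_t:=S$ and $g_t:=2^{m-3}$.
  The first alternative would give $2^{t+2-m}$ errors in the first $2^{t+1}$ steps,
  twice as many as allowed.
  So the second alternative holds for all large $t$.
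  Given a large $n$, choose $t$ with $2^{t+1}\le n<2^{t+2}$.
  Then
  \[
    \Exc(S,\omega^n)
    \ge
    \min\left(n/8,\;\gamma\delta(n/4)^{\alpha}2^{m-3}\right)
    \ge
    \frac{\gamma}{32}\min\left(n,\,2^m\delta n^{\alpha}\right).
    \qedhere
  \]
\end{proof}

\begin{remark}
  For $\alpha<1$ the factor $2^m$ disappears if $S$ is not required to be r.e.
  Define $S$ by induction on length,
  including $\tau$ whenever $\mu(\overline\tau)>\mu(\tau)$
  and the inclusion keeps $\Err(S,\tau)\le2^{-m}|\tau|$.
  Each error at least halves $\mu$.
  So, if $\KA(\omega^n)=o(n)$, the second condition holds for $\tau=\overline{\omega^i}$ from some $i$ on.
  After that, each excess step also at least halves $\mu$,
  and therefore $\Exc(S,\omega^n)\le\KA(\omega^n)+O(1)$ as $n\to\infty$.
\end{remark}

\begin{remark}
  While the number of excess steps is linear in complexity,
  the time of the last one can be exponential.
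  For $m\ge3$ and $k\in\NN$, apply Lemma~\ref{lem:stage} to $\DD_m$
  with $g:=2^{m-3}$, $q:=2^k$, and $u:=0^{2gkq}$.
  Only $kq/2$ errors are allowed on $uv$, so (X) holds.
  Thus $K(uv)\le3k+K(k)+K(m)+O(1)$,
  and $\DD_m$ has at least $2^{m-3}k$ excess steps on $uv$ after step $2^{m+k-2}$.
\end{remark}

\section{The price of universality}
\label{sec:price}

On data sequences of length $2^mN$,
the sets $\UU_{\le N}$ and $\DD_m$ are allowed the same number of errors.
However, $\UU_{\le N}$ has to divide its $N$ errors among all time scales.
The following theorem determines what this costs.

\begin{theorem}\label{thm:series}
  For a computable function $f:\NN\to\NN$, the following are equivalent.
  \begin{itemize}
  \item[\textup{(i)}]
    $\sum_m1/f(m)<\infty$.
  \item[\textup{(ii)}]
    There is $c$ such that, for all $m,N\in\NN$ and all $\sigma$ of length at most $2^mN$,
    \[
      \Exc(\UU_{\le N},\sigma)\le c2^mf(m)(\KA(\sigma)+1).
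    \]
  \end{itemize}
\end{theorem}

For example, an extra factor of order $m\log^2m$ is sufficient, and one of order $m\log m$ is not.

\begin{proof}
  Assume (i). Then $K(m)\le\log f(m)+O(1)$.
  For $a\in\NN$ put $m':=m+\lceil\log f(m)\rceil+a$.
  We have $K(m')\le\log f(m)+2\log a+O(1)$, uniformly in $m$ and $a$.
  By \eqref{eq:DU}, every non-empty $\tau\in\DD_{m'}$ of length at most $2^mN$
  belongs to $\UU_{\le c'a^22^{-a}N}$, where $c'$ depends only on $f$.
  Fix $a$ such that $c'a^22^{-a}\le1$.
  Then $\Exc(\UU_{\le N},\sigma)\le\Exc(\DD_{m'},\sigma)$ whenever $|\sigma|\le2^mN$,
  and (ii) follows from Theorem~\ref{thm:upper}.

  Now suppose that (ii) holds but the series diverges.
  Fix an integer $A>\max(12c,2)$, and let $F(m)$ be the power of $2$ in $[Af(m),2Af(m))$.
  Choose $M$ such that $\sum_{m\le M}1/F(m)>1$, and let $N$ be a large power of $2$.
  Start from the string $0^N$.
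  For $m=1,\ldots,M$, extend the current string from length $2^{m-1}N$ to length $2^mN$
  by Lemma~\ref{lem:stage} with
  \[
    S:=\UU_{\le N},\quad k:=k_m:=N/F(m),\quad g:=2^{m-2}F(m),\quad q:=1.
  \]
  If (E) held for each $m$, there would be at least $\sum_{m\le M}k_m>N$ errors, which is impossible.
  Let $m$ be the first stage at which (E) fails, and let $\sigma$ be the string at the end of that stage.
  By (X), $\Exc(\UU_{\le N},\sigma)\ge2^{m-2}N$.
  The earlier stages need no advice,
  so $K(\sigma)\le2k_m+O(\log N)$, with the constant depending only on $f$, $A$, and $M$.
  For large $N$ this implies $\KA(\sigma)+1\le3k_m$.
  Now (ii) gives
  \[
    2^{m-2}N\le3c2^mf(m)N/F(m)\le3c2^mN/A,
  \]
  which contradicts $A>12c$.
\end{proof}

The next corollary restates our bounds in terms of the fraction of excess steps.
Up to logarithmic terms, its worst-case value is the complexity of the data divided by the level $N$.

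\begin{corollary}\label{cor:price}
  There is a constant $c$ for which the following statements hold.
  \begin{itemize}
  \item
    For all $N\in\NN$ and all $\sigma$ of length $n\ge N$,
    \[
      \frac1n\Exc(\UU_{\le N},\sigma)\le c\,\frac{\KA(\sigma)+1}{N}\log^2(2n).
    \]
  \item
    For all $k,N,n\in\NN$ with $k\le N\le n/4$, there is $\sigma$ of length $n$ such that
    \[
      K(\sigma)\le2k+c\log n
      \qquad\text{and}\qquad
      \frac1n\Exc(\UU_{\le N},\sigma)\ge\frac{k}{8N}.
    \]
  \end{itemize}
\end{corollary}

\begin{proof}
  For the first statement use Theorem~\ref{thm:series} with $f(m):=m^2$
  and the smallest $m\in\NN$ such that $n\le2^mN$; this $m$ satisfies $2^m\le2n/N$.
  For the second, put $q:=\lfloor N/k\rfloor+1$ and $g:=\lfloor n/(2kq)\rfloor$.
  Then $N<kq\le2N$, $g\ge1$, and $g\ge n/(8N)$.
  Apply Lemma~\ref{lem:stage} to $\UU_{\le N}$ and the empty string.
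  Case (E) is impossible as $kq>N$, and it remains to pad $v$ with zeros to length $n$.
\end{proof}

\section{Partial recursive predictors}
\label{sec:partial}

A \emph{partial predictor} is a partial recursive function $P$ from situations to labels.
Let $\Fail(P,\sigma)$ be the number of steps of $\sigma$ at which $P$ is undefined or gives the false label.
A predictor that is undefined at one step may be defined at later steps.

Choosing the label with the larger value of $\mu$ fails at most $\KA(\sigma)$ times, but is not effective.
The following theorem shows that for partial predictors
the optimal number of failures is the geometric mean of the complexity and the length.

\begin{theorem}\label{thm:partial}
  Let $\alpha,\delta\in(0,1]$ be rational,
  and let $\Omega$ be the set of infinite data sequences $\omega$
  such that $K(\omega^n)\le\delta n^{\alpha}$ from some $n$ on.
  Put
  \[
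    R(P,\omega):=\limsup_{n\to\infty}\frac{\Fail(P,\omega^n)}{\sqrt{n\cdot\delta n^{\alpha}}}.
  \]
  \begin{itemize}
  \item
    There is a partial predictor $P$ such that $R(P,\omega)\le46$ for all $\omega\in\Omega$.
  \item
    There is $\omega\in\Omega$ such that $R(P,\omega)\ge(1-2^{-\alpha})/16$ for all partial predictors $P$.
  \end{itemize}
\end{theorem}

In particular ($\alpha=1$), on data that can be compressed to $\delta$ bits per observation,
the worst-case frequency of failures of the best partial predictor is of order $\sqrt\delta$.

\begin{proof}
  Put $\beta(n):=\sqrt{\delta n^{1+\alpha}}\le n$.
  Let $S$ be given by Theorem~\ref{thm:budget} for $b:=\lfloor\beta\rfloor$.
  The derivative of $\beta$ on $[1,n]$ is at least $\beta(n)/(2n)$,
  so each epoch contains at most $2n/\beta(n)+1\le3n/\beta(n)$ of the first $n$ steps.
  In a situation $s$, let $P$ wait until one of $(s,0)$ and $(s,1)$ appears in $S$ and output the other label.
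  Each failure of $P$ is an error or an excess step of $S$.
  For $\omega\in\Omega$ we have $\KA(\omega^n)\le\beta(n)^2/n+O(1)$, and therefore
  \[
    \Fail(P,\omega^n)
    \le
    \beta(n)+\bigl(15\KA(\omega^n)+9\bigr)\frac{3n}{\beta(n)}
    \le
    (46+o(1))\beta(n).
  \]

  For the lower bound, associate with each partial predictor $P$
  the r.e.\ set $S^P:=\{(s,y)\mid P(s)=1-y\}$.
  All errors and all excess steps of $S^P$ are failures of $P$.
  Apply Lemma~\ref{lem:infinite} to a sequence $(S_t)$ in which each $S^P$ occurs infinitely often,
  with $g_t$ the power of $2$ in $[2^t/\beta(2^t),2^{t+1}/\beta(2^t))$.
  For large $t$ with $S_t=S^P$,
  the first alternative gives at least $\beta(2^t)/4$ failures,
  and the second gives at least $\min(2^{t-1},\gamma\beta(2^t))$.
  As $\gamma\le1/16$, in both cases
  \[
    \Fail(P,\omega^{2^{t+1}})\ge\gamma\beta(2^t)\ge\frac{\gamma}{2}\beta(2^{t+1}).
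    \qedhere
  \]
\end{proof}

\begin{remark}
  It is essential for the upper bound that $P$ may be undefined at some steps of $\omega$.
  There are partial-recursively random binary sequences with $K(\omega^n)=O(\log^2n)$ \cite{Merkle},
  and a partial predictor defined everywhere along such a sequence is wrong with limiting frequency $1/2$.
  Predictors are also used to specify the favoured outcome of enumerable betting strategies,
  by Barmpalias, Fang, and Lewis-Pye \cite{BFL} in the total case
  and by Barmpalias and Liu \cite{BL} in the partial case.
  Those papers study the growth of capital rather than the number of failures.
\end{remark}

\section{Strong prediction systems}
\label{sec:strong}

A prediction system $(L_1,L_2,\ldots)$ is \emph{strong}
if, for every $j$, each element of $L_{j+1}$ has a proper prefix in $L_j$.
Such systems are introduced in \cite{VP} to model Popper's schema,
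in which a law is adopted only after its predecessor has been falsified.
The construction of Section~\ref{sec:budget} departs from this schema
by making new prohibitions among the prefixes of sequences already prohibited.
A variant of Putnam's diagonal argument \cite{Putnam} shows that some departure is necessary.

\begin{theorem}\label{thm:strong}
  Let $(L_1,L_2,\ldots)$ be a strong prediction system and $S:=\bigcup_jL_j$.
  There is a computable infinite data sequence on which every step is an error or an excess step of $S$.
\end{theorem}

\begin{proof}
  A sequence $\tau\in L_j$ has exactly one prefix in each of $L_1,\ldots,L_j$.
  It has no prefix in a later law,
  since such a prefix would have a proper prefix in the prefix-free set $L_j$.
  So, once $\tau$ has appeared in $S$, we can effectively find the complete list of its prefixes in $S$.

  Suppose we have constructed a binary string $u$, initially empty.
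  Wait until a binary string $\tau$ properly extending $u$ appears in $S$,
  and let $y$ be the bit such that $uy\sqsubseteq\tau$.
  If $uy\in S$, append $y$ to $u$, which gives an error.
  If $uy\notin S$, append $1-y$, which gives an excess step.
  If every wait ends, this procedure computes the required sequence.
  If the wait at $u$ never ends, the computable sequence $u00\ldots$ will do,
  since all its steps after $u$ are excess steps.
\end{proof}

Thus a strong prediction system whose frequency of errors is at most $1/2$
has at least $n/2$ excess steps in the first $n$ steps of some computable sequence.
By Theorem~\ref{thm:upper}, each $\DD_m$ has only finitely many on the same sequence.

\section{Conclusion}

We have found, to within constant factors,
the worst-case observed excess of universal probability-free prediction
at a given frequency of errors.
We have not tried to optimize the constants.
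In Theorem~\ref{thm:partial} the optimal constants are properties of the class of all partial predictors,
and it would be interesting to know them, at least for $\alpha=1$ and $\delta\to0$.

The sequence constructed in Theorem~\ref{thm:lower} depends on $m$,
and we do not know whether one sequence can be equally hard at all levels.
For $|\sigma|=n\ge2$, Theorem~\ref{thm:upper} gives
\[
  \sum_{m\le\log n}2^{-m}\Exc(\DD_m,\sigma)=O\bigl((\KA(\sigma)+1)\log n\bigr).
\]
The left-hand side is an analogue of the sum of the p-values of the false labels,
called observed fuzziness in \cite{VFNG}.
It is an open question whether the right-hand side can be replaced by $O(\KA(\sigma)+\log n)$.

\end{document}
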